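# Observability of Underwater Doppler Navigation: A Short Proof for the Reduced Model

Claude

*Autonomous unpublished manuscript*

Pan and Wu showed that an Inertial Measurement Unit (IMU) and a Doppler Velocity Log (DVL) can calibrate each other, provided the vehicle runs at constant attitude with linearly independent specific force rates and also makes sufficiently varied turns. This paper gives a short proof of their theorem that needs no auxiliary lemma and no decomposition of the attitude matrix. We work in their reduced model, in which small Coriolis-type terms are dropped, the vehicle is away from the poles, and the segment types, gravity and reference frame rate are known. The proof subtracts two solutions that produce the same data, and one Pythagorean identity settles the attitude. The earlier argument uses the bias-free body rotation before the gyroscope bias has been found. The same identity makes this unnecessary when the segments cover the run, the gyroscope output is continuous and the reference frame rate is constant.

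KEYWORDS: 1. Observability. 2. Doppler velocity log. 3. Inertial navigation. 4. Self-calibration.

**1. INTRODUCTION.** A submerged vehicle receives no satellite signal, and in unsurveyed water it has no acoustic beacons either. It usually navigates by combining an IMU with a DVL. The quality of the result depends on the inertial sensor biases and on the scale factor and mounting rotation of the DVL, so it matters whether the two sensors alone determine these quantities.

Questions of this kind have been studied directly on the nonlinear equations for satellite-aided navigation (Tang et al., 2009), ground alignment (Wu et al., 2012) and odometer-aided navigation (Wu, 2014). Reis et al. (2021) considered the related problem of estimating attitude, Earth rate and sensor bias from the direction of gravity. For the IMU/DVL system, Pan and Wu (2015, Theorem 1) showed that two types of trajectory segment suffice. We are not aware of another proof of that theorem.

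Their proof solves for the unknowns in turn. The scale factor comes from a ratio of norms, the mounting rotation from two-vector attitude determination (Black, 1964; Shuster and Oh, 1981), and the accelerometer bias from a lemma on intersecting spheres (Wu et al., 2012). The attitude is then factored into three rotations through two inertially frozen frames, and the two-vector result is applied again, to the cone swept by gravity in inertial space. The gyroscope bias comes last, although one of the three factors already depends on it. In earlier uses of this factorisation the bias is either given (Wu et al., 2012) or neglected (Wu, 2014).

Observability only asks for uniqueness, so we compare two indistinguishable solutions instead. This viewpoint is classical (Hermann and Krener, 1977) and has been applied to vision-aided navigation by Hernandez et al. (2013). We keep two ideas of Pan and Wu: differentiating at constant attitude and taking the norm of gravity. After these, the solutions can differ in attitude only by a heading angle. Our contribution is a scalar identity for this angle. It replaces the factorisation, the frozen frames, the cone and the second attitude determination, and under the conditions (A3) below it also determines the gyroscope bias.

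Section 2 sets out the model and proves the theorem. Section 3 tests the hypotheses on examples, which the proof does not use, and Section 4 concludes.

## 2. SYSTEM MODEL AND STATE OBSERVABILITY

2.1. *System Model.* Let $\mathbf C=\mathbf C_b^n$ be the attitude matrix from the IMU body frame to the local level frame, $\mathbf v$ the ground velocity in the local level frame, and $\mathbf p$ the position. The gyroscopes and accelerometers have outputs $\boldsymbol\omega$ and $\mathbf f$ and constant biases $\mathbf b_g$ and $\mathbf b_a$. Write $\mathbf w=\boldsymbol\omega_{ie}^n+\boldsymbol\omega_{en}^n$ for the sum of the Earth rate and the transport rate. Over the time interval of the run, the navigation equations are (Groves, 2008)

$$\dot{\mathbf C}=\mathbf C(\boldsymbol\omega_{nb}^b\times),\qquad \boldsymbol\omega_{nb}^b=\boldsymbol\omega-\mathbf b_g-\mathbf C^T\mathbf w, \tag{1}$$

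$$\dot{\mathbf v}=\mathbf C(\mathbf f-\mathbf b_a)-(\boldsymbol\omega_{ie}^n+\mathbf w)\times\mathbf v+\mathbf g^n,\qquad \dot{\mathbf p}=\mathbf R_c\mathbf v, \tag{2}$$

where $\mathbf g^n$ is gravity, $\mathbf R_c$ is the local curvature matrix and $(\cdot\times)$ denotes the cross product matrix. The DVL has a constant scale factor $k>0$ and a constant misalignment matrix $\mathbf C_d^b$. Its output $\mathbf y$ satisfies

$$\mathbf v=\mathbf C\mathbf M\mathbf y,\qquad \mathbf M\triangleq\mathbf C_d^b/k. \tag{3}$$

Given Equations (1) and (3), the velocity equation is equivalent to

$$\mathbf C^T\mathbf g^n=\mathbf M\dot{\mathbf y}+(\boldsymbol\omega-\mathbf b_g+\mathbf C^T\boldsymbol\omega_{ie}^n)\times\mathbf M\mathbf y-\mathbf f+\mathbf b_a. \tag{4}$$

On each segment, the signals are taken to be continuous and to have the derivatives that appear below. By the *reduced model* we mean the following two conventions, which Pan and Wu use in their Equations (10)-(15). Some such conventions are necessary for the theorem to hold (see the Appendix).

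**(A1)** It is known which segments have constant attitude and which are turning segments. On them, Equation (4) is replaced by

$$\mathbf C^T\mathbf g^n=\boldsymbol\alpha+\mathbf b_a,\qquad 
\boldsymbol\alpha\triangleq\begin{cases}\mathbf M\dot{\mathbf y}-\mathbf f&\text{at constant attitude},\\ \mathbf M\dot{\mathbf y}+\boldsymbol\omega\times\mathbf M\mathbf y-\mathbf f&\text{when turning}.\end{cases} \tag{5}$$

**(A2)** Gravity $\mathbf g^n=-g\mathbf e$ is a known constant, where $\mathbf e$ is the upward unit vector. The rate $\mathbf w$ is known, and its horizontal part has length $c>0$, as it does away from the poles.

Their Equation (15) relies on one more convention.

**(A3′)** The rotation of the body relative to inertial space during a turning segment is treated as known.

That rotation has rate $\boldsymbol\omega-\mathbf b_g$, so (A3′) in effect supplies the gyroscope bias. We therefore also prove the theorem under the following alternative, which assumes nothing about the bias.

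**(A3)** Finitely many constant-attitude and turning segments cover the run, $\boldsymbol\omega$ is continuous throughout, and $\mathbf w$ is constant.

A constant $\mathbf w$ corresponds to keeping only the Earth rate at the operating latitude, as in Wu (2014).

2.2. *State Observability Analysis.* Suppose that $\dot{\mathbf f}$ takes two linearly independent values on the constant-attitude segments (Type-I), and that the points $\boldsymbol\alpha(t)$ on the turning segments lie in no common plane (Type-II). By the definition of a plane, the second condition says that for a fixed vector $\mathbf x$,

$$\mathbf x^T\boldsymbol\alpha\ \text{ takes a single value on the Type-II segments}\quad\Longrightarrow\quad\mathbf x=\mathbf 0. \tag{6}$$

Besides the true solution, take any solution of the model with the same $\boldsymbol\omega$, $\mathbf f$ and $\mathbf y$, and mark it by a tilde. Put $\delta\mathbf b_a=\tilde{\mathbf b}_a-\mathbf b_a$ and $\delta\mathbf b_g=\tilde{\mathbf b}_g-\mathbf b_g$. We must show that the two solutions agree.

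*Step 1: DVL parameters.* On Type-I segments the left side of Equation (5) is constant, so $\mathbf M\ddot{\mathbf y}=\dot{\mathbf f}=\tilde{\mathbf M}\ddot{\mathbf y}$. Thus $\tilde{\mathbf M}\mathbf M^{-1}$, a positive multiple of a rotation, fixes two independent vectors. The multiple must be one, and a rotation with two axes is the identity. Hence the solutions share $\mathbf M$, and with it $k=(\det\mathbf M)^{-1/3}$, $\mathbf C_d^b=k\mathbf M$ and $\boldsymbol\alpha$.

*Step 2: accelerometer bias.* By Equation (5), $\|\boldsymbol\alpha+\tilde{\mathbf b}_a\|^2=g^2=\|\boldsymbol\alpha+\mathbf b_a\|^2$. So $2\,\delta\mathbf b_a^T\boldsymbol\alpha=\|\mathbf b_a\|^2-\|\tilde{\mathbf b}_a\|^2$ is constant, and (6) gives $\delta\mathbf b_a=\mathbf 0$.

*Step 3: attitude and velocity.* Equation (5) now gives $\tilde{\mathbf C}^T\mathbf e=\mathbf C^T\mathbf e$ on every segment. Therefore $\tilde{\mathbf C}=\mathbf R\mathbf C$, where $\mathbf R$ is the rotation about $\mathbf e$ through a continuously differentiable angle $\psi(t)$. Angular velocities add, so $\tilde{\boldsymbol\omega}_{nb}^b-\boldsymbol\omega_{nb}^b=\dot\psi\,\mathbf C^T\mathbf e$. Inserting Equation (1) and multiplying by $\mathbf C$,

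$$-\mathbf C\,\delta\mathbf b_g=\dot\psi\,\mathbf e+(\mathbf R^T\mathbf w-\mathbf w). \tag{7}$$

The first term on the right is vertical, and the second is a chord of a horizontal circle of radius $c$. By Pythagoras' theorem,

$$\boxed{\ \|\delta\mathbf b_g\|^2=\dot\psi^2+2c^2(1-\cos\psi).\ } \tag{8}$$

If $\delta\mathbf b_g=\mathbf 0$, this forces $\cos\psi=1$. Then $\tilde{\mathbf C}=\mathbf C$ on the segments, hence at all times by Equation (1), and $\tilde{\mathbf v}=\mathbf v$ by Equation (3). Since (A3′) gives $\delta\mathbf b_g=\mathbf 0$, *the proof under the conventions of Pan and Wu ends here.*

*Step 4: gyroscope bias without (A3′).* Assume (A3). Equation (8) then holds on the whole run and is the energy law of a pendulum. The vertical part of Equation (7) reads

$$\dot\psi=-\mathbf e^T\mathbf C\,\delta\mathbf b_g=(\boldsymbol\alpha+\mathbf b_a)^T\delta\mathbf b_g/g. \tag{9}$$

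By (6), it is enough to show that $\psi$ is constant. Since $\mathbf C$ is continuously differentiable, Equation (9) shows that $\ddot\psi$ exists and is continuous. The set $Z$ of times with $\dot\psi=\ddot\psi=0$ is therefore closed. It contains the Type-I segments, where both attitudes are constant.

If $Z$ is not the whole run, take a maximal interval $J$ outside it, with an endpoint $t_0\in Z$. Differentiating Equation (8) gives $\dot\psi(\ddot\psi+c^2\sin\psi)=0$. Zeros of $\dot\psi$ in $J$ are isolated, because $\ddot\psi\ne0$ at each of them. By continuity,

$$\ddot\psi=-c^2\sin\psi \tag{10}$$

on $J$ and at $t_0$. Thus $\dot\psi(t_0)=\sin\psi(t_0)=0$, so the pendulum is at rest at an equilibrium. Uniqueness for Equation (10) makes $\psi$ constant on $J$, contradicting the choice of $J$. Hence $\psi$ is constant on the run, $\delta\mathbf b_g=\mathbf 0$, and Step 3 applies. ∎

We have proved the following form of the theorem of Pan and Wu.

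*Theorem 1 (State Observability)*: Consider the reduced model (A1)-(A2), with either (A3′) or (A3). Suppose the trajectory has constant-attitude segments on which $\dot{\mathbf f}$ takes two linearly independent values (Type-I), and turning segments on which the points $\boldsymbol\alpha$ lie in no common plane (Type-II). Then the IMU and DVL outputs uniquely determine the attitude, the velocity, both inertial sensor biases, and the DVL scale factor and misalignment matrix.

*Remark 1*: The theorem is global, since the two solutions were never assumed to be close. The Type-II condition acts on both biases in the same way: each bias error has a constant inner product with $\boldsymbol\alpha$.

*Remark 2*: For brisk turns, the segments need not cover the run even without (A3′). Let $\mathbf w$ be constant. Step 4 shows that at each time of a Type-II segment, either $\ddot\psi=0$ or Equation (10) holds. Equation (8) gives $c|\sin\psi|\le\|\delta\mathbf b_g\|$, so differentiating Equation (9) yields $|\dot{\boldsymbol\alpha}^T\delta\mathbf b_g|\le gc\,\|\delta\mathbf b_g\|$. If every unit vector $\mathbf x$ satisfies $|\dot{\boldsymbol\alpha}^T\mathbf x|>gc$ at some Type-II time, then $\delta\mathbf b_g=\mathbf 0$ and Step 3 applies. For the Earth rate, $gc\le7.2\times10^{-4}\ \mathrm{m/s^3}$.

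**3. EXAMPLE STUDY.** Two examples show what is needed when the gyroscope bias is really unknown. Both use the reduced model with constant $\mathbf w$ and zero true biases. We prescribe $\mathbf C$, choose any $\mathbf y$ that meets the Type-I condition, and define $\boldsymbol\omega$ and $\mathbf f$ by Equations (1) and (5).

*Example 1 (meaning of non-coplanarity).* Condition (6) is the hypothesis of Lemma 2 in Pan and Wu (2015). Their text also mentions non-singularity of $\sum\boldsymbol\alpha\boldsymbol\alpha^T$, which is weaker and does not suffice. Let all turns be about one body-fixed unit axis $\mathbf a$ that is neither vertical nor horizontal. Then $\boldsymbol\alpha=\mathbf C^T\mathbf g^n$ traces a circular arc whose plane misses the origin, so these vectors span space. Let $\mathbf H=\mathbf I-2\mathbf a\mathbf a^T$, and let $\mathbf S$ be the reflection that fixes $\mathbf e$ and $\mathbf w$. Put

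$$\tilde{\mathbf C}=\mathbf S\mathbf C\mathbf H,\qquad\tilde{\mathbf M}=\mathbf M,\qquad\tilde{\mathbf b}_a=-2\mathbf a\mathbf a^T\mathbf C^T\mathbf g^n,\qquad\tilde{\mathbf b}_g=2\mathbf a\mathbf a^T\mathbf C^T\mathbf w.$$

These biases are constant because $\mathbf C\mathbf a$ is. Since $\mathbf H$ commutes with $(\mathbf a\times)$, both attitudes have the same $\boldsymbol\omega_{nb}^b$. Also $\tilde{\mathbf b}_g+\tilde{\mathbf C}^T\mathbf w=\mathbf C^T\mathbf w$ and $\tilde{\mathbf C}^T\mathbf g^n=\boldsymbol\alpha+\tilde{\mathbf b}_a$, so this is a second solution. It is the single-axis ambiguity found for ground alignment by Wu et al. (2012, Theorem 3).

*Example 2 (continuity of the angular rate).* Hold $\psi$ at a value in $(0,\pi)$ until time $t_0$, then release it from rest according to Equation (10). The right side of Equation (7) has constant non-zero length. Choose $\delta\mathbf b_g$ of that length and a continuous $\mathbf C$ satisfying Equation (7), constant before $t_0$ and smooth afterwards. Reversing Step 3 shows that $\mathbf R\mathbf C$, with gyroscope bias $\delta\mathbf b_g$, is a second solution.

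We are still free to spin $\mathbf C$ about $\delta\mathbf b_g$. At four times just after $t_0$, this places $\boldsymbol\alpha$ anywhere on four distinct parallel circles of a sphere. The plane through points of the first three circles cannot contain the fourth circle, so the Type-II condition can be met. The only part of (A3) that fails is the continuity of $\boldsymbol\omega$ at $t_0$.

**4. CONCLUSIONS.** In the reduced IMU/DVL model and under the conventions of Pan and Wu, their observability theorem follows from three subtractions and Pythagoras' theorem. The last subtraction shows that the heading error has the energy law of a pendulum. When the segments cover the run, the angular rate is continuous and the reference frame rate is constant, this pendulum cannot leave its state of rest. The gyroscope bias is then determined by the same two manoeuvre conditions, with no prior knowledge of the body rotation.

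## APPENDIX

We show why the theorem has to be read with modelling conventions. For the unapproximated Equations (1)-(3), with gravity a smooth function of position and no knowledge of the segment types, the Type-I and Type-II conditions do not imply observability. We make no claim about models intermediate between this one and the reduced model.

Fix a position $\mathbf p_0$ away from the poles, a smooth attitude history $\boldsymbol\Gamma$ on $[0,1]$ and a vector $\mathbf d$, and put $\boldsymbol\gamma_0=\boldsymbol\Gamma^T\mathbf g^n(\mathbf p_0)$. Choose them so that $\boldsymbol\gamma_0$ is non-coplanar on the turns, and $\boldsymbol\Gamma$ is constant on two subintervals with independent values of $\mathbf d\times\boldsymbol\gamma_0$. For small $\tau>0$, let $\mathbf C(t)=\boldsymbol\Gamma(t/\tau)$ on $[0,\tau]$.

The first solution has $\mathbf M=\mathbf I$ and zero biases. The second has $\tilde{\mathbf M}=2\mathbf I$, $\tilde{\mathbf b}_a=\mathbf 0$ and $\tilde{\mathbf b}_g=\mathbf d$. Both start at rest at $\mathbf p_0$ with the same attitude. With $\boldsymbol\gamma=\mathbf C^T\mathbf g^n(\mathbf p)$, the difference of their copies of Equation (4) is

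$$\dot{\mathbf y}=\tilde{\boldsymbol\gamma}-\boldsymbol\gamma-\left(\boldsymbol\omega-2\mathbf d+2\tilde{\mathbf C}^T\tilde{\boldsymbol\omega}_{ie}^n-\mathbf C^T\boldsymbol\omega_{ie}^n\right)\times\mathbf y. \tag{11}$$

Define $\boldsymbol\omega$ by Equation (1) for the first solution. Equation (11), the attitude equation for $\tilde{\mathbf C}$ and the two position equations then form a smooth initial value problem for $(\mathbf y,\tilde{\mathbf C},\mathbf p,\tilde{\mathbf p})$. Solve it, and define $\mathbf f$ by Equation (4) for the first solution. Both solutions now satisfy Equations (1)-(3) with the same data.

It remains to check the two conditions. While $\|\mathbf y\|\le1$, the rates of $\tilde{\mathbf C}\mathbf C^T$, $\mathbf p$ and $\tilde{\mathbf p}$ are bounded independently of $\tau$. Hence $\tilde{\mathbf C}-\mathbf C$ and $\tilde{\boldsymbol\gamma}-\boldsymbol\gamma$ are $O(\tau)$. The cross product in Equation (11) is perpendicular to $\mathbf y$, so $\mathbf y=O(\tau^2)$. In particular, the solution exists on all of $[0,\tau]$ when $\tau$ is small.

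On the turns, Equation (4) gives

$$\boldsymbol\alpha=\boldsymbol\gamma-(\mathbf C^T\boldsymbol\omega_{ie}^n)\times\mathbf y=\boldsymbol\gamma_0(t/\tau)+O(\tau^2).$$

Where $\mathbf C$ is constant, $\boldsymbol\omega$ is bounded, so $\dot{\mathbf y}=O(\tau)$ and $\dot{\boldsymbol\omega}$ is bounded. There we also have $\tilde{\boldsymbol\omega}_{nb}^b=-\mathbf d+O(\tau)$. Differentiating Equations (4) and (11) gives

$$\dot{\mathbf f}=\ddot{\mathbf y}+O(\tau)=\mathbf d\times\boldsymbol\gamma_0(t/\tau)+O(\tau).$$

Linear independence and non-coplanarity survive small perturbations. For small $\tau$, the first trajectory therefore meets both conditions, yet the data are consistent with both $k=1$ and $k=1/2$.
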